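# Limits to Arrival Rate Estimation for a Stochastic Growth Process with Heterogeneous Death Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic growth process attaches independent Cox-Ingersoll-Ross marks to the individuals of an immigration-death process. With a common death rate, its arrival rate can be estimated from $n$ equidistant censuses with error of order $n^{-1/2}$. We determine the minimax root mean squared error when each individual draws its death rate from an unknown distribution.

Suppose that the marks are stationary and the death rates lie in a known compact subinterval of $(0,\infty)$. For iid lattice-valued census gaps with finite mean, the error has exact order $n^{-\omega/2}(\log n)^{g-1}$. Here $\omega<1$ is an explicit harmonic measure and $g$ is the genus of the numerical semigroup generated by the gaps. The best non-adaptive schedule with gaps at least $\Delta$ has error $n^{-1/2}\exp\{(1+o(1))\sqrt{2\chi\Delta\log n}\}$, with $\chi$ explicit.

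For equidistant censuses and death rates which are bounded below and have a bounded $\beta$th moment, the error under stationarity is asymptotic to an explicit multiple of $(\log\log n)^{-\beta}$. It falls to order $n^{-2\beta/(4\beta+3)}$ if the marks have known parameters and start from a known positive size.

## 1 Introduction

The growth-interaction process of Renshaw and Särkkä [11] describes a forest stand in which trees arrive, grow, compete and die. Cronie [4] studied a version with random growth and no competition, the stochastic growth (SG) process. Its individuals arrive at rate $\alpha$, die at a common rate $\mu$, and have sizes given by independent Cox-Ingersoll-Ross (CIR) processes. For stationary marks and $n$ equidistant censuses, Theorem 5.2 of [4] states that the maximum likelihood estimator is asymptotically normal at rate $\sqrt n$, under some restrictions on the parameters. The part concerning $(\alpha,\mu)$ builds on [5].

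Some individuals arrive and die between two censuses, so an estimator of $\alpha$ has to account for individuals who are never seen. A common death rate makes this easy, but in real stands death rates differ between species and between trees. Sheil and May [13] showed that the usual estimates of recruitment and mortality then depend on the census interval, and corrections are discussed in [8, 9].

We ask how far the $\sqrt n$ result extends when the death rate varies between individuals. The rate is lost for every estimator, even if only an arbitrarily small fraction of the arrivals may deviate from the common death rate. The attainable accuracy depends on the census schedule and on the initial sizes. For known mark parameters, our results are as follows.

| Initial sizes | Census gaps | Death rates | Minimax root mean squared error |
|---|---|---|---|
| stationary | iid, lattice, finite mean | in $[\mu_-,\mu_+]$ | $\asymp n^{-\omega/2}(\log n)^{g-1}$ |
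| stationary | best non-adaptive choice with gaps $\ge\Delta$ | in $[\mu_-,\mu_+]$ | $n^{-1/2}e^{(1+o(1))\sqrt{2\chi\Delta\log n}}$ |
| stationary | equal | $\ge\mu_-$, bounded $\beta$th moment | $\sim \text{const}\cdot(\log\log n)^{-\beta}$ |
| fixed, known, positive | equal | $\ge\mu_-$, bounded $\beta$th moment | $\asymp n^{-2\beta/(4\beta+3)}$ |
| fixed, known, positive | equal | in $[\mu_-,\mu_+]$ | $n^{-1/2+o(1)}$ |

Under stationarity, $\alpha$ is minus the derivative at zero of a covariance function. Goldenshluger [7] used derivatives of this function for nonparametric inference in the $M/G/\infty$ queue. Here the function is completely monotone and is not observed at any lag in $(0,\Delta)$, so the problem is one of extrapolation. Harmonic measure is the classical exponent in analytic continuation (see [14]). Brown and Grabovsky [2] found a power law for extrapolating completely monotone functions to the right, and showed that without further restrictions extrapolation to the left is impossible.

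On the statistical side, Donoho and Liu [6] and Polyanskiy and Wu [10] reduce the estimation of a linear functional from iid data to a modulus of continuity. The latter evaluate this modulus by complex analysis in several problems about unseen species, and theirs is the closest earlier method. Our proof of the iterated logarithm uses moment matching, as in Wu and Yang [15]. The idea that random sampling times can recover what a lattice misses goes back to Shapiro and Silverman [12]. Reading ages from diffusing sizes resembles the demixing of a scale mixture, for which Belomestny and Goldenshluger [1] found that the origin is a special point.

To our knowledge the rates in the table are new, including the role of the genus and the optimal constant over all schedules.

Section 2 defines the process, and Section 3 gives the distribution of the data and our tool for lower bounds. The estimators are introduced in Section 4 and the theorems are stated in Section 5. Section 6 is a discussion, and the main proofs are in the Appendix.

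## 2 The SG-process with individual death rates

### 2.1 The process

The study region $W$ has unit area and is empty at time $0$. Let $A$ be a finite measure on $(0,\infty)$. The pairs $(B_i,\mu_i)$ of birth times and death rates form a Poisson process with intensity $dt\,A(d\mu)$. The arrival rate is therefore
$$\alpha(A)=A((0,\infty)).$$
Individual $i$ receives a uniform location in $W$ and an exponential lifetime with rate $\mu_i$. The model of [4] is the case $A=\alpha\delta_\mu$.

While alive, individual $i$ has size $Y_i(t-B_i)$, where
$$dY_i=\lambda(1-Y_i/K)\,dt+\sigma\sqrt{Y_i}\,dW_i,\qquad Y_i(0)=M_i^0,\qquad 2\lambda\ge\sigma^2 .$$
The $Y_i$ are independent of each other and of everything else. As in [4], either $M_i^0\sim\pi$, the stationary Gamma law, or $M_i^0=M_0>0$.

We treat the positive constants $\lambda,K,\sigma,M_0$ as known, which only strengthens the lower bounds. Our estimators use none of them when $M_i^0\sim\pi$, and only $\sigma$ and $M_0$ otherwise.

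### 2.2 Schedules and risk

A *schedule* is an observed sequence $0=T_0<T_1<\dots<T_n$, independent of the population, whose gaps $T_k-T_{k-1}$ are at least a fixed $\Delta>0$. At each census we record the location and size of every living individual. Individuals can thus be followed between censuses.

A *renewal schedule* has iid gaps. It is a *lattice schedule with span $\ell$* if the gaps divided by $\ell$ are positive integers with finite mean, whose possible values have greatest common divisor one. Let $S\subseteq\mathbb N=\{0,1,\dots\}$ be the set of finite sums of these values, including $0$. The *genus* $g=|\mathbb N\setminus S|$ is finite. For the equidistant schedule $T_k=k\Delta$ we have $\ell=\Delta$ and $g=0$.

Fix $0<\mu_-<\mu_+$ and $L,\beta>0$, and let
$$\mathcal B=\{A\text{ on }[\mu_-,\mu_+]:\alpha(A)\le L\},\qquad 
\mathcal M_\beta=\Big\{A\text{ on }[\mu_-,\infty):\int\mu^\beta dA\le L\Big\}.$$
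The minimax risk over a class $\mathcal A$ is
$$\mathcal R_n(\mathcal A)=\inf_{\hat\alpha}\sup_{A\in\mathcal A}\big(\mathbb E_A[(\hat\alpha-\alpha(A))^2]\big)^{1/2}.$$
The letters $c,C$ denote positive constants which do not depend on $n$ and may change between lines. For a signed measure, $\|\cdot\|$ is the total variation norm.

## 3 Distributional properties of the sampled process

For $1\le i\le j\le n$, let $N_{ij}$ be the number of individuals first seen at $T_i$ and last seen at $T_j$. For a finite signed measure $D$ on $[\mu_-,\infty)$, write
$$V_D(t)=\int\mu^{-1}e^{-\mu t}D(d\mu),\qquad\text{so that}\qquad \alpha(D)=-V_D'(0).$$
In the next formula we put $T_{n+1}=\infty$ and $V_D(\infty)=0$.

**Proposition 3.1.** *Given the schedule, the records of the observed individuals form a Poisson process whose intensity $\Lambda_A$ is linear in $A$. The $N_{ij}$ are independent Poisson variables with means*
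$$\begin{aligned}\Lambda_{ij}(A)&=\int\mu^{-1}\big(1-e^{-\mu(T_i-T_{i-1})}\big)e^{-\mu(T_j-T_i)}\big(1-e^{-\mu(T_{j+1}-T_j)}\big)A(d\mu)\\
&=V_A(T_j-T_i)-V_A(T_j-T_{i-1})-V_A(T_{j+1}-T_i)+V_A(T_{j+1}-T_{i-1}).\end{aligned}\tag{3.1}$$
*If $M_i^0\sim\pi$, the law of the data given the schedule and the $N_{ij}$ does not depend on $A$.*

*Proof.* The first assertion follows from the marking and mapping theorems for Poisson processes. For (3.1), integrate the probability of dying in $(T_j,T_{j+1}]$ over birth times in $(T_{i-1},T_i]$. For the last assertion, a stationary mark has the same law at the censuses whatever the birth time. ∎

Suppose that $A_1,A_2\in\mathcal A$ and that $\int(\sqrt{d\Lambda_{A_1}}-\sqrt{d\Lambda_{A_2}})^2\le H$ for almost every schedule. The Hellinger affinity of the two laws of the data is then at least $e^{-H/2}$, and Le Cam's two-point inequality gives
$$\mathcal R_n(\mathcal A)\ge\tfrac12|\alpha(A_1)-\alpha(A_2)|\big(1-\sqrt{1-e^{-H}}\big)^{1/2}.\tag{3.2}$$
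When $M_i^0\sim\pi$, the integral equals $\sum_{i\le j}(\sqrt{\Lambda_{ij}(A_1)}-\sqrt{\Lambda_{ij}(A_2)})^2$. This leads to the following criterion.

**Lemma 3.1.** *Let $M_i^0\sim\pi$. Let $D$ be a signed measure on $[\mu_-,\mu_+]$ with $\|D\|\le C_0$ and, almost surely,*
$$\sum_{0\le i\le j\le n}V_D(T_j-T_i)^2e^{\mu_-(T_j-T_i)}\le C_0.\tag{3.3}$$
*Then $\mathcal R_n(\mathcal B)\ge c|\alpha(D)|$, where $c$ depends only on $C_0,\Delta,\mu_\pm$ and $L$.*

## 4 Estimation of the arrival rate

### 4.1 Estimation: $M_i^0\sim\pi$

Consider a renewal schedule. Let $Z_{ij}$ count the individuals alive at both $T_i$ and $T_j$, and let $I_n=\{i:n/3\le i\le 2n/3\}$. For a real weight function $w$, put
$$\hat\alpha_w=\frac1{|I_n|}\sum_{i\in I_n}\sum_{j=i}^n w(T_j-T_i)Z_{ij}.$$
Continuing the renewal sequence indefinitely, define
$$\hat w(\mu)=\mathbb E\sum_{k\ge0}w(T_k)e^{-\mu T_k},\qquad \|w\|_*^2=\sup\sum_{k\ge0}w(t_k)^2e^{-\mu_-t_k}.$$
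The supremum is over sequences $0=t_0<t_1<\cdots$ with gaps at least $\Delta$.

**Lemma 4.1.** *Uniformly over $A\in\mathcal B\cup\mathcal M_\beta$ and over $w$,*
$$\mathbb E_A\Big[\Big(\hat\alpha_w-\int\frac{\hat w(\mu)}\mu A(d\mu)\Big)^2\Big]\le\frac{C\|w\|_*^2}{n}.$$
*In particular,*
$$\mathcal R_n(\mathcal B)\le C\Big(\sup_{\mu_-\le\mu\le\mu_+}|\hat w(\mu)-\mu|+n^{-1/2}\|w\|_*\Big).\tag{4.1}$$

The weights which attain our bounds are constructed in the Appendix.

### 4.2 Estimation: $M_i^0=M_0$

Individuals born just before a census have sizes close to $M_0$. They produce a kink at $M_0$ in the intensity of first recorded sizes, and the size of this kink is proportional to $\alpha$, whatever the death rates.

Take an integer $k_0\ge2\beta+1$. Take a bounded $\psi$, vanishing outside $[0,1]$, with $\int_0^1\psi(x)x^j\,dx=\mathbf 1\{j=1\}$ for $0\le j<k_0$. For $0<h\le M_0/2$, put
$$\widetilde\alpha_h=\frac1n\sum_y\psi_h(y),\qquad \psi_h(y)=-\frac{\sigma^2M_0}{2h^2}\,\psi\Big(\frac{|y-M_0|}h\Big).$$
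The sum runs over the first recorded sizes of all observed individuals.

## 5 Asymptotic minimax risk

### 5.1 Stationary marks

For a lattice schedule with span $\ell$, let $a=e^{-\mu_+\ell}$, $b=e^{-\mu_-\ell}$ and $R=\sqrt b$. Define
$$\omega=\frac{\int_0^a\Pi(x)^{-1/2}dx}{\int_{-R}^a\Pi(x)^{-1/2}dx}\in(0,1),\qquad \Pi(x)=(a-x)(b-x)(1-x)(b/a-x).$$
This is the probability that planar Brownian motion started at $0$ reaches the circle $|z|=R$ before the segment $[a,b]$.

**Theorem 5.1 (Lattice schedules).** *Let $M_i^0\sim\pi$. For a lattice schedule with span $\ell$ and genus $g$, as $n\to\infty$,*
$$\mathcal R_n(\mathcal B)\asymp n^{-\omega/2}(\log n)^{g-1}.$$
*In particular, the risk for equidistant censuses has order $n^{-\omega/2}/\log n$.*

The exponent depends on the schedule only through the span. Gaps of five and six years thus give the same exponent as annual censuses, and each lag which cannot occur costs one factor $\log n$.

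The next theorem shows how much can be gained by leaving the lattice. Define $\chi$ by
$$\frac1\chi=\int_{\mu_+}^\infty\frac{d\mu}{\sqrt{\mu(\mu-\mu_-)(\mu-\mu_+)(\mu+\mu_+-\mu_-)}}.$$

**Theorem 5.2 (The best schedule).** *Let $M_i^0\sim\pi$. Uniformly over all schedules with gaps at least $\Delta$, including those which depend on $n$,*
$$\mathcal R_n(\mathcal B)\ge n^{-1/2}\exp\big\{(1+o(1))\sqrt{2\chi\Delta\log n}\big\}.$$
*Equality holds for the renewal schedule whose gaps are $\Delta$ plus a standard exponential variable.*

**Remark 5.1.** Fix $\alpha_0,\varepsilon>0$ and $\mu_0\in[\mu_-,\mu_+]$. Both lower bounds remain valid over the measures $\alpha_0\delta_{\mu_0}+A'$, where $A'$ is a measure on $[\mu_-,\mu_+]$ of mass at most $\varepsilon$. The $\sqrt n$ rate is therefore unattainable on every such neighbourhood of the model in [4].

Without an upper bound on the death rates the loss is far greater.

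**Theorem 5.3 (Unbounded death rates).** *Let $M_i^0\sim\pi$ and $T_k=k\Delta$. Then*
$$\mathcal R_n(\mathcal M_\beta)\sim\frac L2\,\frac{\beta^\beta}{(\beta+1)^{\beta+1}}\Big(\frac{\Delta}{2\log\log n}\Big)^\beta .$$

### 5.2 Fixed initial size

**Theorem 5.4.** *Let $M_i^0=M_0>0$ and $T_k=k\Delta$. Then*
$$\mathcal R_n(\mathcal M_\beta)\asymp n^{-2\beta/(4\beta+3)},$$
*and $\widetilde\alpha_h$ attains this rate with $h=n^{-1/(4\beta+3)}$.*

**Corollary 5.1.** *Under the assumptions of Theorem 5.4, $\mathcal R_n(\mathcal B)=n^{-1/2+o(1)}$.*

*Proof.* For every $\beta$, the class $\mathcal B$ lies in $\mathcal M_\beta$ with $L$ replaced by $L\mu_+^\beta$. For the lower bound, apply (3.2) to $A_1=(L/2)\delta_{\mu_-}$ and $A_2=(1+n^{-1/2})A_1$. ∎

## 6 Discussion

Suppose that death rates lie between $0.02$ and $0.2$ per year. Censuses every five years give $\omega\approx0.71$. Choosing at random between gaps of five and six years, the two gaps in the Scots pine data of [4], gives $\omega\approx0.94$ and $g=10$. Because of the factor $(\log n)^9$, this is a comparison of asymptotic rates and should not be read as advice for short series.

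In [4], stationary and fixed initial sizes are compared through their effect on the estimates of $\lambda,K,\sigma$, and the estimator of $\alpha$ is the same in both cases. Theorems 5.3 and 5.4 show that with heterogeneous death rates this choice can separate an iterated logarithm from a power of $n$. Stationary sizes say nothing about age, whereas a fixed initial size reveals the very young.

Several questions remain open. We have not identified the factor $n^{o(1)}$ in Corollary 5.1, and our estimators depend on the constants which define the classes. Schedules chosen in response to earlier censuses are not covered, and neither are interacting marks.

## A Appendix: Proofs

### A.1 Proofs of Lemma 3.1 and Lemma 4.1

*Proof of Lemma 3.1.* Let $D'=LD/(3C_0)$, and put
$$A_1=(L/3)\delta_{\mu_-}+|D'|,\qquad A_2=A_1+D'.$$
Both measures lie in $\mathcal B$. The first line of (3.1) gives $\Lambda_{ij}(A_1)\ge ce^{-\mu_-(T_j-T_i)}$.

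By the second line, $\Lambda_{ij}(D')$ is a signed sum of at most four values of $V_{D'}$, at lags no smaller than $T_j-T_i$. Each pair of census times occurs in at most four such sums. Hence (3.3) gives
$$\sum_{i\le j}\big(\sqrt{\Lambda_{ij}(A_2)}-\sqrt{\Lambda_{ij}(A_1)}\big)^2\le\sum_{i\le j}\frac{\Lambda_{ij}(D')^2}{\Lambda_{ij}(A_1)}\le C,$$
and (3.2) applies. For Remark 5.1, replace $L$ by $\varepsilon$ and add $\alpha_0\delta_{\mu_0}$ to both measures. ∎

*Proof of Lemma 4.1.* Put $q=e^{-\mu_-\Delta/2}$. Let $v_{ij}=|w(T_j-T_i)|e^{-\mu_-(T_j-T_i)/2}$ for $i\in I_n$ and $i\le j\le n$, and $v_{ij}=0$ otherwise.

We have $Z_{ij}=\sum_{i'\le i,\,j'\ge j}N_{i'j'}$ and $\Lambda_{i'j'}(A)\le Ce^{-\mu_-(T_{j'}-T_{i'})}$. Given the schedule, the variance of $\hat\alpha_w$ is therefore at most
$$\frac C{n^2}\sum_{i',j'}\Big(\sum_{i\ge i',\,j\le j'}v_{ij}\,q^{(i-i')+(j'-j)}\Big)^2\le\frac{C}{n^2}\sum_{i,j}v_{ij}^2\le\frac{C\|w\|_*^2}n,$$
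by Young's convolution inequality on $\mathbb Z^2$.

The conditional mean of $Z_{ij}$ is $V_A(T_j-T_i)-V_A(T_j)$. Let $\xi_{ik}=(wV_A)(T_{i+k}-T_i)$. Then
$$|\xi_{ik}|\le C\|w\|_*q^k,\qquad |w(T_j-T_i)|V_A(T_j)\le C\|w\|_*q^j .$$
So the conditional mean of $\hat\alpha_w$ is
$$\sum_{k\ge0}\frac1{|I_n|}\sum_{i\in I_n}\xi_{ik}+O(\|w\|_*q^{n/3}).$$
The double sum has expectation $\int\hat w(\mu)\mu^{-1}dA$. For fixed $k$, the sequence $(\xi_{ik})_i$ is $k$-dependent, so its average has standard deviation at most $C\|w\|_*q^k\sqrt{(2k+1)/n}$. Summing over $k$ finishes the proof. ∎

### A.2 Chebyshev functions for a slit domain

Let $\mathbb D$ be a disc or half-plane which is symmetric about the real axis, and let $E\subset\mathbb D$ be a compact real interval. We use the following classical construction.

For a suitable $\rho>1$ there is a conformal map $J$, real on the real axis, from $\mathbb D$ onto the interior of the ellipse with foci $\pm1$ and semi-axis sum $\rho$, such that $J(E)=[-1,1]$. One chooses $\rho$ so that the hyperbolic distance between the foci equals that between the endpoints of $E$.

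Write $J=(\Phi+\Phi^{-1})/2$, where $\Phi$ maps $\mathbb D\setminus E$ conformally onto the annulus $1<|\Phi|<\rho$. Then $\log|\Phi|/\log\rho$ is the harmonic measure of $\partial\mathbb D$.

By reflection, $\Phi$ extends to the Riemann sphere with $E$ and its mirror image in $\partial\mathbb D$ removed. In our two applications the mirror image is bounded. The function $(\Phi'/\Phi)^2$ continues across both slits, has simple poles at their four endpoints $e_1,\dots,e_4$, and is $O(z^{-4})$ at infinity. Hence
$$(\Phi'/\Phi)^2(z)=\text{const}\Big/\prod_{i=1}^4(z-e_i).\tag{A.1}$$

Let $Q=Q_m=(\Phi^m+\Phi^{-m})/2$, the $m$th Chebyshev polynomial composed with $J$. It is analytic on the closure of $\mathbb D$. For large $m$,
$$|Q|\le1\text{ on }E,\qquad |Q|\le\rho^m\text{ on }\mathbb D,\qquad |Q|\ge\rho^m/4\text{ on }\partial\mathbb D.\tag{A.2}$$
Its zeros $z_1,\dots,z_m$ in $\mathbb D$ are simple and lie in $E$. At each of its zeros, the Chebyshev polynomial has a derivative of modulus at least $m$. Since $|J'|\ge c$ on $E$,
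$$\sum_{j=1}^m|Q'(z_j)|^{-1}\le C.\tag{A.3}$$
Here and below, constants do not depend on $m$.

### A.3 Proof of Theorem 5.1

Let $z=e^{-\mu\ell}$, $\mathbb D=\{|z|<R\}$ and $E=[a,b]$. The mirror image of $E$ is $[1,b/a]$. Choose the sign of $J$ so that $\Phi>0$ on $[-R,a)$.

By (A.1), $\log\Phi(x)$ is a positive multiple of $\int_x^a\Pi^{-1/2}$ on this interval. With $r=\Phi(0)$ and $\tau=-\Phi'(0)/\Phi(0)>0$, we obtain $r=\rho^\omega$ and
$$Q(-s)\ge\tfrac12r^me^{cms}\quad(0\le s\le R),\qquad e_m(\zeta):=\frac{Q(0)}{Q(\zeta/(\tau m))}\longrightarrow e^{\zeta}.\tag{A.4}$$
The convergence is locally uniform in $\zeta$. Choose $m$ with $\rho^m\asymp\sqrt n$. The claim becomes $\mathcal R_n(\mathcal B)\asymp m^{g-1}r^{-m}$.

**Upper bound.** For $p(z)=\sum p_kz^k$, let $\|p\|_R^2=\sum|p_k|^2R^{2k}$, which is the mean of $|p|^2$ on $|z|=R$. We construct $p$ with real coefficients such that
$$p_k=0\ \ (k\notin S),\qquad \sup_E|p+\log z|\le Cm^{g-1}r^{-m},\qquad\|p\|_R\le Cm^{g-1}(\rho/r)^m.\tag{A.5}$$

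This suffices. The probability $u_k$ that $k\ell$ is a renewal time is positive for $k\in S$, and it has a positive limit by the renewal theorem. Put $w(k\ell)=p_k/(\ell u_k)$ for $k\in S$, and $w=0$ elsewhere. Then $\hat w(\mu)=p(z)/\ell$ and $\|w\|_*\le C\|p\|_R$, so (4.1) gives the bound.

Start from the function
$$f(z)=\int_0^R\frac{1-Q(z)/Q(-s)}{z+s}\,ds-\log(z+R),$$
which is analytic in $\mathbb D$. For $z\in E$, (A.2) and (A.4) give
$$|f(z)+\log z|=\Big|Q(z)\int_0^R\frac{ds}{Q(-s)(z+s)}\Big|\le\frac{Cr^{-m}}m .$$
Since $\|(z+s)^{-1}\|_R=(R^2-s^2)^{-1/2}$, we also have
$$\|f\|_R\le C+2\rho^m\int_0^R\frac{ds}{Q(-s)\sqrt{R^2-s^2}}\le\frac{C(\rho/r)^m}m .$$
If $g=0$, take $p=f$.

If $g\ge1$, we must remove $g$ coefficients. For $|z|\le1/m$, write
$$f(z)=\int_0^{2/m}\frac{Q(-s)-Q(z)}{Q(-s)(z+s)}\,ds-\log\Big(z+\frac2m\Big)-Q(z)\int_{2/m}^R\frac{ds}{Q(-s)(z+s)}.$$
On $|z|\le2/m$ we have $|Q|\le Cr^m$ and $|Q'|\le Cmr^m$. By (A.4), the first and third terms are therefore bounded, and $|f(z)-\log m|\le C$ for $|z|\le1/m$. Cauchy's estimate shows that, for each fixed $k\ge1$, the coefficient of $\zeta^k$ in $f(\zeta/(\tau m))$ is bounded in $m$.

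Now put
$$p(z)=f(z)-\frac{Q(z)}{Q(0)}\sum_{j=0}^{g-1}c_j(\tau mz)^j .$$
In the variable $\zeta=\tau mz$, the conditions $p_k=0$ for $k\notin S$ are $g$ linear equations for the $c_j$, with bounded right-hand sides. By (A.4), their matrix converges to the matrix with entries
$$(-1)^{k-j}\,\frac{k(k-1)\cdots(k-j+1)}{k!},\qquad k\in\mathbb N\setminus S,\quad 0\le j<g .$$
Scaling the rows and taking combinations of the columns turns this into a Vandermonde matrix, so it is invertible. For large $m$ the $c_j$ thus exist and are bounded. By (A.2), the correction is at most $Cm^{g-1}r^{-m}$ on $E$ and at most $Cm^{g-1}(\rho/r)^m$ on $\mathbb D$. This proves (A.5).

**Lower bound.** We construct a signed measure whose moments are small at every order in $S$. Let $F=\max(\mathbb N\setminus S)$, with $F=-1$ if $g=0$. The set $S_0=S\cap[0,F]$ has $F+1-g$ elements.

Let $\mathcal H$ be the contour which runs from $-\infty$ below the negative axis, counterclockwise round the unit circle, and back above the axis. For
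$$U(\zeta)=\sum_{j=g-1}^F\gamma_j\zeta^{-j-1},$$
Hankel's formula for $1/\Gamma$ gives
$$\Psi(s):=\frac1{2\pi i}\int_{\mathcal H}\zeta^sU(\zeta)e^\zeta d\zeta=\sum_{j=g-1}^F\frac{\gamma_j}{\Gamma(j+1-s)}=\frac{P(s)}{\Gamma(F+1-s)},$$
where $P(s)=\sum_j\gamma_j\prod_{i=j+1}^F(i-s)$.

The products in $P$ have degrees $0,\dots,F+1-g$. We can therefore choose real $\gamma_j$, with $\gamma_{g-1}=1$, such that $P(s)=\prod_{k\in S_0}(k-s)$. The zeros of $\Psi$ are then exactly the elements of $S$, and they are simple. In particular,
$$\Psi'(0)\ne0.$$

Next we adjust $\gamma_g,\dots,\gamma_F$ to obtain $U_m$ of the same form with
$$\operatorname{Res}_{\zeta=0}\,\zeta^kU_m(\zeta)e_m(\zeta)=0\qquad(k\in S).\tag{A.6}$$
For $k>F$ this is automatic. For $k\in S_0$ it is a square linear system, which converges to the system $\Psi(k)=0$, $k\in S_0$. The limit is nonsingular, because a polynomial of degree at most $F-g$ with $F+1-g$ zeros vanishes. So $U_m$ exists for large $m$, and its coefficients converge to those of $U$. When $g=0$, simply $U_m=U=1$.

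Let $\Theta$ put mass $m^gU_m(\tau mz_j)/Q'(z_j)$ at each zero $z_j$ of $Q$. Since $|m^gU_m(\tau mz)|\le C$ for $|z|\ge a$, (A.3) gives $\|\Theta\|\le C$. For $\varphi$ analytic near $E$,
$$\int\varphi\,d\Theta=\frac1{2\pi i}\oint\varphi(z)\,\frac{m^gU_m(\tau mz)}{Q(z)}\,dz,\tag{A.7}$$
where the contour closely surrounds $E$.

Take $\varphi(z)=z^k$ with $k\in S$. By (A.6), the contour may be moved to $|z|=R$. Bessel's inequality and (A.2) yield
$$\sum_{k\in S}R^{-2k}\Big(\int z^kd\Theta\Big)^2\le C\rho^{-2m}\le C/n.\tag{A.8}$$

Now take $\varphi=\log$, and move the contour to the circle $|z|=R$ together with a keyhole around $[-R,0]$. The circle contributes $O(\rho^{-m})$. With $\mathcal H_m$ denoting $\mathcal H$ truncated at $-\tau mR$,
$$\int\log z\,d\Theta=O(\rho^{-m})-\frac{m^{g-1}}{\tau Q(0)}\cdot\frac1{2\pi i}\int_{\mathcal H_m}\big(\log\zeta-\log(\tau m)\big)U_m(\zeta)e_m(\zeta)\,d\zeta .$$
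The term containing $\log(\tau m)$ vanishes, by (A.6) with $k=0$. By (A.4), $|e_m(-x)|\le Ce^{-cx}$ for $0\le x\le\tau mR$. Dominated convergence shows that the remaining integral, divided by $2\pi i$, tends to $\Psi'(0)$. Since $r<\rho$,
$$\Big|\int\log z\,d\Theta\Big|\ge cm^{g-1}r^{-m}.$$

Finally, define $D(d\mu)=\mu\,\Theta(dz)$ through $z=e^{-\mu\ell}$. Then $V_D(k\ell)=\int z^kd\Theta$ and $\alpha(D)=-\ell^{-1}\int\log z\,d\Theta$. For fixed $i$, the lags $T_j-T_i$ are distinct elements of $\ell S$. Hence (A.8) implies (3.3), and Lemma 3.1 completes the proof. ∎

### A.4 Proof of Theorem 5.2

Take $\mathbb D=\{\operatorname{Re}\mu>\mu_-/2\}$ and $E=[\mu_-,\mu_+]$, whose mirror image is $[\mu_--\mu_+,0]$. Choose $\Phi>0$ on $(\mu_+,\infty)$. Integrating (A.1) gives, near infinity,
$$\log\Phi(\mu)=\log\rho-\kappa/\mu+\kappa'/\mu^2+O(|\mu|^{-3}),\qquad\kappa=\chi\log\rho,\tag{A.9}$$
with $\kappa'$ real. Put $s=\sqrt{\kappa m/\Delta}$. In both parts of the proof $m\sim\log n/(2\log\rho)$, so that
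$$2\Delta s\sim\sqrt{2\chi\Delta\log n}.$$

**Upper bound.** Choose $m$ with $\rho^m\asymp\sqrt n$. Let $f(\mu)=\mu^3e^{\mu\Delta}$ and $B=s^4e^{2\Delta s}$.

The function $Q$ is analytic and has no zeros in a fixed neighbourhood of infinity. There we have a Laurent decomposition $f/Q=f_++f_-$, with $f_+$ entire and $f_-(\infty)=0$. By (A.9),
$$|f/Q|\le Cs^3e^{2\Delta s}\rho^{-m}\qquad\text{for } s-1\le|\mu|\le s+1.$$
Cauchy's formula on the two bounding circles gives $|f_+|\le CB\rho^{-m}$ for $|\mu|\le s$, and $|f_-|\le CB\rho^{-m}$ for $|\mu|\ge s$.

The function $p=f-Qf_+$ is analytic on the closed half-plane, and it equals $Qf_-$ for $|\mu|\ge s$. By (A.2),
$$|p|\le CB\text{ on }\mathbb D,\qquad|p-f|\le CB\rho^{-m}\text{ on }E .$$
Laplace inversion along $\partial\mathbb D$ gives a real $\varphi$ with
$$\frac{p(\mu)}{\mu^2}=\int_0^\infty\varphi(t)e^{-\mu t}dt,\qquad|\varphi(t)|\le CBe^{\mu_-t/2}.$$

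The schedule can be generated by taking, after each census, the first point of a unit rate Poisson process which is more than $\Delta$ later. Its renewal density $u(t)$ at $t>\Delta$ is the probability of no census in $(t-\Delta,t)$. Hence $u(t)\ge e^{-\Delta}$.

Put $w(t)=\varphi(t-\Delta)/u(t)$ for $\Delta<t\le(\log n)^2$, and $w=0$ elsewhere. Then $\|w\|_*\le CB\log n$, and on $E$,
$$\hat w(\mu)=e^{-\mu\Delta}p(\mu)/\mu^2+O(B/n)=\mu+O(Bn^{-1/2}).$$
By (4.1), $\mathcal R_n(\mathcal B)\le CBn^{-1/2}\log n$, as required.

**Lower bound.** Fix a small $\eta>0$. In this part, $\Phi,Q,\rho,\kappa,\chi$ refer to the shorter interval $E=[\mu_-,\mu_+-\eta]$.

Let $\Theta$ put mass $e^{z_j\Delta}/(z_j^2Q'(z_j))$ at each zero $z_j$ of $Q$. Then $\|\Theta\|\le C$ by (A.3), and
$$v(t):=\int e^{-\mu t}\,\Theta(d\mu)=\frac1{2\pi i}\oint\frac{e^{-\mu(t-\Delta)}}{\mu^2Q(\mu)}\,d\mu .$$
For $t\ge\Delta$ we may move the contour to $\partial\mathbb D$, which gives $|v(t)|\le C\rho^{-m}e^{-\mu_-t/2}$. The bound on $\|\Theta\|$ also gives $|v(t)|\le Ce^{-\mu_-t}$. Thus, for every schedule and every $i$,
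$$\sum_{j>i}v(T_j-T_i)^2e^{\mu_-(T_j-T_i)}\le C\sum_{k\ge1}\min(\rho^{-2m},e^{-\mu_-\Delta k})\le Cm\rho^{-2m}.\tag{A.10}$$

To evaluate $v(0)$, use the boundary of $\mathbb D\cap\{|\mu|<s\}$ as the contour. Its straight part contributes $O(\rho^{-m})$. On the arc $\mu=se^{i\theta}$, (A.9) gives, uniformly in $\theta$,
$$\frac{e^{\mu\Delta}}{Q(\mu)}=(2+o(1))\rho^{-m}\exp\Big\{2\Delta s\cos\theta-\frac{\kappa'\Delta}\kappa e^{-2i\theta}\Big\}.$$
The large term in the exponent is real and has a nondegenerate maximum at $\theta=0$. Laplace's method yields
$$|v(0)|\asymp\rho^{-m}s^{-3/2}e^{2\Delta s}.$$

Let $\Theta_\eta$ be $\Theta$ translated to the right by $\eta$, and put $D(d\mu)=\mu\,(\Theta-\Theta_\eta)(d\mu)$. This measure lives on $[\mu_-,\mu_+]$, has $\|D\|\le C$, and satisfies
$$V_D(t)=(1-e^{-\eta t})v(t),\qquad V_D(0)=0,\qquad\alpha(D)=-\eta\,v(0).$$
Choose $m$ with $nm\rho^{-2m}\asymp1$. Then (A.10) implies (3.3) for every schedule. Lemma 3.1 gives
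$$\mathcal R_n(\mathcal B)\ge c\,(nm)^{-1/2}s^{-3/2}e^{2\Delta s},$$
with $c$ independent of the schedule. The constant $\chi$ is continuous in the right endpoint of $E$, so letting $\eta\downarrow0$ finishes the proof. ∎

### A.5 Proof of Theorem 5.3

Let $z=e^{-\mu\Delta}$, $b=e^{-\mu_-\Delta}$ and $c_\beta=\beta^\beta/(\beta+1)^{\beta+1}$. Fix $\eta\in(0,1)$.

**Upper bound.** Let $m=\lfloor c_0\log n\rfloor$ and $\varepsilon=m^{-2+\eta}$. Put
$$x=\Delta^{-1}\log(1/\varepsilon)\sim(2-\eta)\Delta^{-1}\log\log n .$$

We use Bernstein's theorem: a function which is analytic and bounded by $B$ inside the Bernstein ellipse of $[0,1]$ with parameter $\varrho$ is, on $[0,1]$, within $2B\varrho^{-m}/(\varrho-1)$ of a polynomial of degree $m$.

The function $-\log(z+\varepsilon)$ is $O(\log m)$ inside the ellipse through $-\varepsilon/2$, for which $\varrho\ge1+\sqrt\varepsilon$. Hence some real polynomial $p$ of degree $m$ approximates it within $O(1/m)$ on $[0,1]$. Since $p=O(\log m)$ on $[0,1]$, its coefficients are at most $C^m$. Put $w(k\Delta)=p_k/\Delta$, and $w=0$ elsewhere. For small $c_0$ we have $\|w\|_*\le n^{1/4}$.

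Uniformly in $\mu\ge\mu_-$,
$$1-\frac{\hat w(\mu)}\mu=\frac{\log(1+e^{\Delta(\mu-x)})}{\Delta\mu}+O(1/m).$$
The main term is nonnegative, and it is at most
$$\Big(1-\frac x\mu\Big)_++\frac{e^{-\Delta|\mu-x|}}{\Delta\mu}\le\mu^\beta\big(c_\beta x^{-\beta}+O(x^{-\beta-1})\big).$$
Therefore, uniformly on $\mathcal M_\beta$, the difference $\alpha(A)-\int\hat w(\mu)\mu^{-1}dA$ is within $o(x^{-\beta})$ of the interval $[0,Lc_\beta x^{-\beta}]$. By Lemma 4.1, the estimator $\hat\alpha_w+Lc_\beta x^{-\beta}/2$ has risk at most $(Lc_\beta/2+o(1))x^{-\beta}$.

**Lower bound.** Now let $m$ be the least integer with $b^m\le n^{-3}$. Put
$$x_1=(2+\eta)\Delta^{-1}\log m,\qquad x_2=x_1(\beta+1)/\beta,\qquad y_i=e^{-\Delta x_i}.$$

Let $p$ be a polynomial of degree at most $m$ with $|p|\le1$ on $[m^{-2},b]$. Outside this interval it is dominated by the corresponding Chebyshev polynomial, so $|p|\le C$ on $[0,b]$. Markov's inequality gives $|p'|\le Cm^2$ there. Since $0<y_2<y_1=m^{-2-\eta}$,
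$$|p(y_2)-p(y_1)|\le Cm^{-\eta}.$$
By the Hahn-Banach and Riesz theorems, there is a signed measure $\Theta=\Theta^+-\Theta^-$ on $[m^{-2},b]$ with $\|\Theta\|\le Cm^{-\eta}$, such that $\int p\,d\Theta=p(y_2)-p(y_1)$ for every polynomial of degree at most $m$.

With $\gamma=(1-\eta)Lx_2^{-\beta-1}$, put
$$\nu_1=\gamma(\delta_{y_1}+\Theta^+),\qquad\nu_2=\gamma(\delta_{y_2}+\Theta^-),\qquad A_i(d\mu)=\mu\,\nu_i(dz).$$
Both $A_i$ live on $[\mu_-,x_2]$, and $\int\mu^\beta dA_i\le\gamma x_2^{\beta+1}(1+Cm^{-\eta})\le L$ for large $n$. Moreover,
$$\alpha(A_2)-\alpha(A_1)=\gamma\big(x_2-x_1+O(x_1m^{-\eta})\big)=(1-\eta+o(1))Lc_\beta x_1^{-\beta}.$$

The difference $V_{A_2}(k\Delta)-V_{A_1}(k\Delta)=\int z^kd(\nu_2-\nu_1)$ vanishes for $k\le m$ and is $O(b^m)$ for $k>m$. By (3.1),
$$\sum_{i\le j}|\Lambda_{ij}(A_2)-\Lambda_{ij}(A_1)|\le Cn^2b^m\longrightarrow0 .$$
So (3.2) applies with $H\to0$. Letting $\eta\downarrow0$ in both bounds proves the theorem. ∎

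### A.6 Proof of Theorem 5.4

Let $p_t(y)$ be the density of $Y(t)$ given $Y(0)=M_0$, and put
$$G_\mu(y)=\int_0^\Delta e^{-\mu t}p_t(y)\,dt .$$
The first recorded sizes form a Poisson process with intensity $n\int G_\mu(y)A(d\mu)$.

**Bounds on $G_\mu$.** Let $\mathcal I=[M_0/2,3M_0/2]$. The density $p_t$ is a scaled non-central $\chi^2$ density [3], and it is smooth and positive. Its explicit form, together with the Bessel function bound $I_q(x)\le Ce^x/\sqrt x$, gives $p_t(y)\le Ct^{-1/2}$ for $y\in\mathcal I$ and $t\le\Delta$. Hence $G_\mu$ is continuous and positive on $\mathcal I$, with $G_\mu\le C\mu^{-1/2}$.

Integrating the forward equation against $e^{-\mu t}$ gives, in the sense of distributions,
$$\frac{\sigma^2}2(yG_\mu)''-\big(\lambda(1-y/K)G_\mu\big)'-\mu G_\mu=e^{-\mu\Delta}p_\Delta-\delta_{M_0}.$$
Thus $G_\mu$ is smooth on each closed half of $\mathcal I$, and
$$G_\mu'(M_0-)-G_\mu'(M_0+)=\frac2{\sigma^2M_0}.\tag{A.11}$$

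On either half, the equation and Taylor's formula give, for $0<\varepsilon\le M_0/4$,
$$\|G_\mu''\|_\infty\le C\big(\|G_\mu'\|_\infty+\mu^{1/2}\big),\qquad\|G_\mu'\|_\infty\le2\|G_\mu\|_\infty/\varepsilon+\varepsilon\|G_\mu''\|_\infty .$$
Taking $\varepsilon$ to be a small multiple of $\mu^{-1/2}$ yields $\|G_\mu'\|_\infty\le C$. Differentiating the equation repeatedly, we get by induction
$$\|G_\mu^{(k)}\|_\infty\le C_k\mu^{(k-1)/2}\qquad(k\ge0,\ \mu\ge\mu_-).\tag{A.12}$$

**Upper bound.** We have
$$\int\psi_hG_\mu\,dy=-\frac{\sigma^2M_0}{2h}\int_0^1\psi(x)\big[G_\mu(M_0+hx)+G_\mu(M_0-hx)\big]dx .$$
Since $\int\psi=0$, (A.12) with $k=1$ shows that this is bounded. A Taylor expansion of order $k_0$ on each side of $M_0$, with (A.11) and (A.12), shows that it equals $1+O((h^2\mu)^{(k_0-1)/2})$. Together these give
$$\Big|\int\psi_hG_\mu\,dy-1\Big|\le C(h^2\mu)^\beta .$$
The bias of $\widetilde\alpha_h$ is therefore at most $Ch^{2\beta}$. Its variance is
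$$\frac1n\iint\psi_h^2G_\mu\,dy\,A(d\mu)\le\frac C{nh^3}.$$
The choice $h=n^{-1/(4\beta+3)}$ gives the stated rate.

**Lower bound.** Put $\mu=n^{2/(4\beta+3)}$ and $\varepsilon=L\mu^{-\beta}/2$. For large $n$, both
$$A_1=\tfrac12L\mu_-^{-\beta}\delta_{\mu_-}\qquad\text{and}\qquad A_2=A_1+\varepsilon\delta_\mu$$
lie in $\mathcal M_\beta$. We bound $H$ in (3.2) by splitting the records into two sets.

The first set consists of individuals seen exactly once, with size in $\mathcal I$. At each census their intensity under $A_1$ is at least $c$, and $A_2$ adds at most $\varepsilon G_\mu(y)$. Since $\int G_\mu\,dy\le1/\mu$, they contribute at most
$$Cn\varepsilon^2\int_{\mathcal I}G_\mu^2\,dy\le Cn\varepsilon^2\mu^{-3/2}\le C .$$

The remaining records contribute at most the intensity mass which $A_2$ adds to them. This is bounded by
$$n\varepsilon\Big(\Delta e^{-\mu\Delta}+\int_0^\Delta e^{-\mu t}\,\mathbb P(Y(t)\notin\mathcal I)\,dt\Big).$$
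The standard moment bound $\mathbb E|Y(t)-M_0|^{2k}\le C_kt^k$ makes this $O(n\varepsilon\mu^{-k-1})$ for every $k$, so it tends to zero.

Hence $H\le C$, and (3.2) gives $\mathcal R_n(\mathcal M_\beta)\ge c\varepsilon\asymp n^{-2\beta/(4\beta+3)}$. ∎
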